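# The largest efficient phase of the Minority Game with evolving capitals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Minority Game with evolving capitals and one random strategy per agent, the market becomes unpredictable at two speculators per information pattern. We ask how far this number can be reduced if each speculator holds a fixed number $S$ of independent random strategies and plays one at a time. We allow any rule for switching strategies, including central coordination, provided it does not see the current pattern. In the limit of many agents we prove that the predictability stays bounded away from zero below one speculator per pattern, for every $S$ and every such rule. This bound is sharp for all $S\geq3$. Above it, one strategy can be selected for each speculator so that the excess demand of the on-line game tends to zero, provided the invested fraction of capital is below a constant independent of the system size. For $S=2$ the bound cannot be reached: the optimal number of speculators per pattern lies between $1.099$ and $1.2$. The selection is obtained by an existence argument based on Ehrhard's inequality.

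## 1. Introduction

The central feature of the Minority Game (MG) [1] is its transition between a predictable market and an efficient one. The control parameter is the ratio $\alpha=P/N$ of information patterns to agents. When trading volumes are fixed, the efficient phase can be enlarged by giving each agent more strategies. The critical value of $\alpha$ grows roughly linearly with the number $S$ of strategies [2, 3], because agents who alternate between strategies can cancel the excess demand on average.

Much less is known when the volumes follow the agents' gains and losses. This version of the game was introduced by Challet, Chessa, Marsili and Zhang [4], whose simulations show an efficient phase in which the dynamics comes to rest. Galla and Zhang [5] solved the batch version of the case $S=1$ by generating functionals. They found the critical point $\alpha_c=(1-p)/2$, where $p$ is the fraction of producers. The factor $1/2$ arises because half of the speculators go bankrupt, and it agrees with Wendel's threshold for random vectors to span space positively [6]. The case of several strategies was left open in [5]. To our knowledge, the transition there has only been located numerically [4, 7].

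Here we determine how far additional strategies can move the threshold of [5]. Let $\alpha^*(S)$ be the supremum of the values of $\alpha$ at which some switching rule, with some fixed invested fraction, makes the market efficient. We prove that

$$
\frac56\le\frac{\alpha^*(2)}{1-p}\le\frac34+\frac1{2\pi}=0.909\ldots,\qquad\qquad \frac{\alpha^*(S)}{1-p}=1\quad\text{for every }S\ge3. \tag{1}
$$

The same proofs give $\alpha^*(1)=(1-p)/2$. Thus the efficient phase can be doubled, three strategies are necessary and sufficient for this, and further strategies do not widen it.

The first part of the paper contains the obstruction. Speculators pay for the fluctuations they create, so cancellation on average cannot be sustained when capitals evolve. The second part contains the construction. It is known that agents holding a strategy together with its opposite bring the transition of the MG to one agent per pattern [8]. Independent strategies are nearly orthogonal, so no agent in our game holds anything close to an opposite pair. We show nevertheless, using Ehrhard's inequality [9], that three independent strategies are on average at least as useful as such a pair.

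## 2. Minority Game with evolving capitals and arbitrary switching

### 2.1 Model

There are $n$ speculators, $N-n$ producers and $P$ patterns. We let $N\to\infty$ with $n/N\to1-p$ and $P/N\to\alpha$, where $0<p<1$, $\alpha>0$ and $S$ are fixed.

Speculator $i$ holds strategies $a_{i1},\dots,a_{iS}\in\{-1,1\}^P$, and each producer $j$ holds one strategy $a_j$. All entries are independent uniform signs. The producers have constant capitals $c_j$, drawn independently from a fixed distribution on $(0,\infty)$ with finite second moment. We write

$$
b=\sum_{j\ \rm prod}c_ja_j,\qquad W_p=\sum_{j\ \rm prod}c_j .
$$

The strategies and the producers' capitals form the disorder. A statement holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$.

The speculators start from arbitrary positive capitals and invest a fraction $\varepsilon\in(0,1)$. At time $t$, speculator $i$ chooses a strategy $s_i(t)$, and then a pattern $\mu(t)$ is drawn. The on-line dynamics of [4, 5] is

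$$
A(t)=b^{\mu(t)}+\sum_{i=1}^nc_i(t)\,a_{is_i(t)}^{\mu(t)},\qquad W(t)=W_p+\sum_{i=1}^nc_i(t),\qquad r(t)=\frac{A(t)}{W(t)},
$$

$$
c_i(t+1)=c_i(t)\left[1-\varepsilon\,a_{is_i(t)}^{\mu(t)}\,r(t)\right]. \tag{2}
$$

We have divided the excess demand $A$ and the volume $W$ by their common factor $\varepsilon$.

A *rule* is any way of choosing the $s_i(t)$ from the disorder, the past and additional randomness. We require only that $\mu(t)$ be uniform on $\{1,\dots,P\}$ conditionally on the disorder, the past and the choices at time $t$. Score-based learning, with or without decision noise or impact correction, is included.

Let $\langle A|\mu\rangle_T$ be the average of $A(t)$ over the times $t<T$ with $\mu(t)=\mu$. The volatility and the predictability are

$$
\sigma_T^2=\frac1{NT}\sum_{t<T}A(t)^2,\qquad H_T=\frac1{PN}\sum_{\mu=1}^P\langle A|\mu\rangle_T^2,\qquad H=\liminf_{T\to\infty}H_T .
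$$

We define $\alpha^*(S)$ as the supremum of those $\alpha$ for which some fixed $\varepsilon$ and some sequence of rules give $H\to0$ in probability as $N\to\infty$.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm and $u_+=\max(u,0)$. The variables $z,z_1,z_2,\dots$ are independent standard Gaussians, with density $\varphi$ and distribution function $\Phi$.

### 2.2 Lower bound on the predictability

Put $\zeta_1=\frac12$, $\zeta_2=\frac34+\frac1{2\pi}$, and $\zeta_S=1$ for $S\ge3$.

**Theorem 1.** *Let $\alpha>\zeta_S(1-p)$. There is $H_0>0$, depending only on $\alpha$, $p$, $S$ and the distribution of the producers' capitals, such that w.h.p. the disorder has the following property. For every $\varepsilon\in(0,1)$, all initial capitals and every rule, $H\ge H_0$ almost surely.*

We first reduce the dynamics to a static problem, and then bound the static problem.

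#### 2.2.1 Balance of wealth

Let $\mathcal C$ be the set of non-negative arrays $x=(x_{is})$ with at most one non-zero entry for each speculator $i$. Write $Gx=\sum_{i,s}x_{is}a_{is}$, and set

$$
d^2=\frac1{PN}\inf_{x\in\mathcal C}|b+Gx|^2,\qquad B^2=\frac{|b|^2}{PN}.
$$

Note that $B\ge d$, since $0\in\mathcal C$.

**Lemma 1.** *If $d>0$, then $H\ge d^4/(4B^2)$ almost surely under every rule.*

*Proof.* Summing (2) over $i$ gives $W(t+1)=W-\varepsilon(A-b^\mu)A/W$, with the right-hand side evaluated at time $t$. Since $|A-b^\mu|\le W$,

$$
W(t+1)^2-W(t)^2\le-2\varepsilon A(A-b^\mu)+\varepsilon^2A^2\le-\varepsilon A^2+2\varepsilon Ab^\mu .
$$

Sum over $t<T$, group the terms by pattern and apply the Cauchy–Schwarz inequality. If $f_\mu$ is the empirical frequency of pattern $\mu$, the result is

$$
\sigma_T^2\le2\big(P\max_\mu f_\mu\big)B\sqrt{H_T}+\frac{W(0)^2}{\varepsilon NT}. \tag{3}
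$$

Here $P\max_\mu f_\mu\to1$ almost surely as $T\to\infty$.

Just before $\mu(t)$ is drawn, the $P$ possible values of $A(t)$ are the coordinates of $b+Gx$ for some $x\in\mathcal C$. Their squares sum to at least $PNd^2$. The bounded variable $\min\{A(t)^2,PNd^2\}$ therefore has conditional mean at least $Nd^2$. The strong law for bounded martingale differences gives $\liminf_T\sigma_T^2\ge d^2$, and (3) completes the proof. ∎

#### 2.2.2 Static analysis

*Proof of Theorem 1.* Condition on the producers' capitals and put $\tau^2=\sum_{j\ \rm prod}c_j^2$. Because the second moment is finite, we may assume that $\tau^2/N$ converges to a constant $q>0$ and that $\max_jc_j/\tau\to0$. The variables $b^\mu/\tau$ are then independent, identically distributed and asymptotically standard Gaussian. Their fourth moments are at most $3$, so $B^2\to q$ in probability. By Lemma 1 it remains to bound $d$ away from zero.

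*The case $S\ge3$.* We use the following result of Rudelson and Vershynin [10, Corollary 1.4]. Suppose $X$ has independent coordinates with $\sup_v\mathbb P(|X_\mu-v|\le u)\le\lambda$, and $\Pi$ is an orthogonal projection of rank $k$. Then $\mathbb P(|\Pi X|\le u\sqrt k)\le(C\lambda)^k$, where $C$ is an absolute constant.

For fixed $u>0$ and large $N$, the vector $X=b/\tau$ satisfies this hypothesis with $\lambda=u$. Put $k=P-n$, so that $k/N\to\alpha-(1-p)>0$. For each of the $S^n$ selections of one strategy per speculator, choose a projection $\Pi$ of rank $k$ that annihilates the selected vectors. These projections are independent of $b$. Fix $u$ so small that $S^n(Cu)^k\to0$. A union bound shows that w.h.p.

$$
|b+Gx|\ge u\tau\sqrt k\qquad\text{for all }x\in\mathcal C .
$$

Thus $d^2\geq u^2\tau^2k/(PN)$, which has a positive limit.

*The cases $S=1,2$.* We use the lower bound in the universality theorem of Oymak and Tropp [11, Theorem II], which does not require convexity. Let $\Gamma$ be a $P\times N'$ matrix of independent signs, with $P/N'$ tending to a positive constant. Let $\Omega$ be a closed subset of the unit sphere of $\mathbb R^{N'}$, and put $w=\mathbb E\max_{v\in\Omega}g\cdot v$ for a standard Gaussian vector $g$. If $\limsup w/\sqrt P<1$, then w.h.p.

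$$
\min_{v\in\Omega}|\Gamma v|\ge\tfrac12(\sqrt P-w).
$$

Take the columns of $\Gamma$ to be the strategies of all agents. Let $\Omega$ consist of the unit vectors of the form $(x,\lambda c)$, where $x\in\mathcal C$, $\lambda\ge0$ and $c$ is the vector of the producers' capitals. By the Cauchy–Schwarz inequality,

$$
\max_{v\in\Omega}g\cdot v\le\Big(g_0^2+\sum_{i=1}^n\max_s(g_{is})_+^2\Big)^{1/2},
$$

where $g_0$ is the component of $g$ along $(0,c/\tau)$. We have $\mathbb Ez_+^2=\zeta_1$, and an integration by parts gives

$$
\mathbb E\max(z_1,z_2)_+^2=2\int_0^\infty u^2\varphi\Phi\,du=2\int_0^\infty(\varphi\Phi+u\varphi^2)\,du=\frac34+\frac1{2\pi}=\zeta_2 .
$$

Hence $w\le\sqrt{\zeta_Sn+1}$. Since $|(x,c)|\ge\tau$, w.h.p.

$$
|b+Gx|\ge\frac\tau2\left(\sqrt P-\sqrt{\zeta_Sn+1}\right)\qquad\text{for all }x\in\mathcal C .
$$

This bounds $d$ away from zero when $\alpha>\zeta_S(1-p)$. ∎

## 3. Minority Game with selected strategies

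### 3.1 Definitions

We now consider the simplest rules, in which each speculator is assigned one of her strategies and keeps it. The game is then the one-strategy game of [5], played with the selected vectors.

Put $\theta_1=\frac12$, $\theta_2=\frac56$, and $\theta_S=1$ for $S\ge3$.

**Theorem 2.** *Let $\alpha<\theta_S(1-p)$. There is $\gamma>0$, independent of $N$, such that w.h.p. one can select $a_i\in\{a_{i1},\dots,a_{iS}\}$ for $i=1,\dots,n$ with*

$$
\sum_{i=1}^n(a_i\cdot y)_+\ge\gamma P|y|\qquad\text{for all }y\in\mathbb R^P. \tag{4}
$$

*The selection depends only on the speculators' strategies.*

Condition (4) is a quantitative form of the statement that the selected vectors span $\mathbb R^P$ positively. In proving it we discard all strategies beyond the third, so that $S\le3$, and we write $\theta=\theta_S$.

Choose $\nu\in(1/\theta,3)$ and $\delta>0$ with $\nu+\delta<(1-p)/\alpha$. The selection will be made among the first $m=\lfloor\nu P\rfloor$ speculators. A set $J$ of $\lfloor\delta P\rfloor$ further speculators is kept in reserve. From now on $G$ denotes the $P\times Sm$ matrix of strategies of the first $m$ speculators.

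We use the following standard facts [12, 13].

* **Singular values.** A $P\times k$ matrix of independent signs or standard Gaussians, with $k$ proportional to $P$, has norm $\sqrt P+\sqrt k+o(\sqrt P)$ w.h.p. If $\lim k/P<1$, its least singular value is $\sqrt P-\sqrt k+o(\sqrt P)$ w.h.p.
* **Efron–Stein inequality.** If $Z$ is a function of independent variables and $Z_{(j)}$ does not depend on the $j$th of them, then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_{(j)})^2$.
* **Talagrand's inequality.** A convex $\Lambda$-Lipschitz function of independent signs differs from its median by more than $t$ with probability at most $4\exp(-t^2/16\Lambda^2)$.

### 3.2 Existence of the selection

#### 3.2.1 Comparison with opposite strategies

The main step is the following inequality, which holds in every dimension.

**Lemma 2.** *Let $M:\mathbb R^P\to\mathbb R$ be convex and Lipschitz, with $M\ge M_0$ for a constant $M_0$. For independent standard Gaussian vectors $g,g_1,\dots,g_S$,*

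$$
\mathbb E\max_{s\le S}M(g_s)\ \ge\ \theta\,\mathbb E\max\{M(g),M(-g)\}+(1-\theta)M_0 . \tag{5}
$$

*Proof.* Define

$$
h(u)=\inf\{t:\mathbb P(M(g)\le t)\ge\Phi(u)\}.
$$

Then $h$ is non-decreasing, $h\ge M_0$, and $h(z)$ has the law of $M(g)$.

The function $h$ is also convex. This is a known consequence of Ehrhard's inequality (see for example [14]), and we recall the argument. For convex sets $C_0,C_1$ and $0\le\lambda\le1$, the inequality [9] states that

$$
\Phi^{-1}\big(\mathbb P(g\in\lambda C_0+(1-\lambda)C_1)\big)\ge\lambda\Phi^{-1}\big(\mathbb P(g\in C_0)\big)+(1-\lambda)\Phi^{-1}\big(\mathbb P(g\in C_1)\big).
$$

Apply it to $C_l=\{M\le h(u_l)\}$. It shows that $M(g)\le\lambda h(u_0)+(1-\lambda)h(u_1)$ with probability at least $\Phi(\lambda u_0+(1-\lambda)u_1)$, which is the convexity of $h$.

The left-hand side of (5) equals $\mathbb Eh(\max_sz_s)$. For the right-hand side, the set $\{h>t\}$ is an upper half-line (possibly empty or all of $\mathbb R$), so a union bound gives

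$$
\mathbb P\big(\max\{M(g),M(-g)\}>t\big)\le\min\{1,2\,\mathbb P(h(z)>t)\}=\mathbb P\big(h(|z|)>t\big).
$$

Since $h$ is convex, non-decreasing and bounded below, it has the representation $h(u)=h(-\infty)+\int(u-t)_+\,h''(dt)$ with $h''\ge0$. It therefore suffices to prove that, for every real $t$,

$$
\Delta(t):=\mathbb E\big(\max_{s\le S}z_s-t\big)_+-\theta\,\mathbb E(|z|-t)_+\ge0 .
$$

We have $\Delta(t)=\int_t^\infty\psi(u)\,du$, where

$$
\psi=1-\Phi^S-\theta\min\{1,2(1-\Phi)\}.
$$

For $S=1$ the function $\psi$ is non-negative.

For $S=3$ it equals $-\Phi^3$ on $u<0$ and $(1-\Phi)(\Phi^2+\Phi-1)$ on $u>0$. It changes sign once, from negative to positive. Hence $\Delta$ first increases and then decreases to $\Delta(\infty)=0$. At the other end,

$$
\Delta(-\infty)=\mathbb E\max(z_1,z_2,z_3)-\mathbb E|z|=\frac{3}{2\sqrt\pi}-\frac{2\sqrt2}{2\sqrt\pi}>0. \tag{6}
$$

So $\Delta\ge0$ everywhere.

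For $S=2$ the function $\psi$ equals $\frac16-\Phi^2$ on $u<0$ and $(1-\Phi)(\Phi-\frac23)$ on $u>0$. Its signs are $+,-,+$ in this order. We thus need only check $\Delta$ at the first zero $-u_0$, given by $\Phi(-u_0)=1/\sqrt6$. Since $\Phi(-1/4)<0.402<1/\sqrt6$, we have $u_0<1/4$. On $[-u_0,0]$ the function $\Phi^2-\frac16$ is convex and rises from $0$ to $\frac1{12}$, so its integral is at most $u_0/24<1/96$. Finally,

$$
\Delta(0)=\frac1{\sqrt{2\pi}}+\frac1{2\sqrt\pi}-\frac56\sqrt{\frac2\pi}>0.016>\frac1{96}.
$$

Therefore $\Delta(-u_0)>0$. ∎

#### 3.2.2 Approximate cancellation

We use Lemma 2 to find nearly $P$ selected strategies that almost cancel, with weights bounded away from zero.

**Lemma 3.** *For each $\kappa\in(0,1)$ there is $L<\infty$ such that the following holds w.h.p. There are a set $I\subset\{1,\dots,m\}$, selected strategies $a_i$ and weights $x_i\in[\kappa,L]$, for $i\in I$, with*

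$$
|I|\ge(1-5\kappa^3)P,\qquad\Big|\sum_{i\in I}x_ia_i\Big|^2\le5\kappa^3P^2. \tag{7}
$$

*Proof.* Since $\mathbb E(\kappa-|z|)_+^2<\kappa^3/3$, a sufficiently long and fine finite grid $F\subset[\kappa,\infty)$ satisfies $\mathbb E\operatorname{dist}(|z|,F)^2\le\kappa^3$. Let $L=\max F$.

For finite sets $\mathcal A_1,\dots,\mathcal A_m\subset\mathbb R^P$, define

$$
K=\min\Big\{\Big|\sum_{i\le m}x_ia_i\Big|^2+P\big(P-\|x\|_0\big)_+\Big\}. \tag{8}
$$

The minimum is over $a_i\in\mathcal A_i$ and $x_i\in F\cup\{0\}$, with $x_i=0$ if $\mathcal A_i$ is empty. Here $\|x\|_0$ counts the non-zero weights. Taking $x=0$ shows that $0\le K\le P^2$. It suffices to prove that $K\le5\kappa^3P^2$ w.h.p. when $\mathcal A_i$ is the set of strategies of speculator $i$.

*Step 1: Gaussian strategies.* Suppose first that each $\mathcal A_i$ consists of $S$ independent standard Gaussian vectors. Define $\widetilde K$ as in (8), with the squared norm replaced by

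$$
\sum_{i\ne l}x_ix_l\,a_i\cdot a_l+P\sum_ix_i^2 .
$$

This expression is affine in each $a_i$ separately. Moreover,

$$
|K-\widetilde K|\le L^2\sum_i\sum_{a\in\mathcal A_i}\big||a|^2-P\big|,
$$

and the right-hand side has expectation $O(P^{3/2})$ for all the families of sets used in this step.

Fix every set except $\mathcal A_i$. Let $M(a)$ be the value of $-\widetilde K$ when $\mathcal A_i=\{a\}$, and let $M_0$ be its value when $\mathcal A_i=\emptyset$. Then $M$ is a maximum of finitely many affine functions, and $M\ge M_0$ because $x_i=0$ is allowed. For a non-empty set we have $-\widetilde K=\max_{a\in\mathcal A_i}M(a)$.

By Lemma 2, $\mathbb E\widetilde K$ does not decrease if we replace $\mathcal A_i$ by an independent set that equals $\{g,-g\}$ with probability $\theta$ and is empty otherwise. Make this replacement for $i=1,\dots,m$ in turn.

Since $\theta\nu>1$, w.h.p. at least $P+1$ of the new sets are non-empty. The vectors $g$ of the first $P+1$ such sets form a Gaussian $P\times(P+1)$ matrix $\Gamma$, whose kernel is a uniformly distributed line. Take a unit vector on this line with a random sign, and multiply it by an independent $\chi_{P+1}$ variable. This gives a standard Gaussian vector $v$ with $\Gamma v=0$.

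Round each coordinate of $v$ to the nearest point of $F\cup(-F)$, and call the result $v'$. It defines an admissible choice in (8) with $P+1$ non-zero weights, because the signs can be absorbed in the choice between $g$ and $-g$. By the law of large numbers, w.h.p.

$$
K\le|\Gamma v'|^2\le\|\Gamma\|^2\,|v'-v|^2\le(4\kappa^3+o(1))P^2 .
$$

As $K\le P^2$ always, the same bound holds in expectation. For the original Gaussian sets we conclude that

$$
\limsup_{P\to\infty}\mathbb EK/P^2\le4\kappa^3. \tag{9}
$$

*Step 2: binary strategies.* We transfer (9) to signs by Lindeberg's method, applied to a free energy as in [15]. Encode the choices in (8) by arrays $x\in\mathbb R^{Sm}$; there are at most $(1+S|F|)^m$ of them. Put $\rho_\mu(x)=(Gx)^\mu/\sqrt P$ and, for $\beta>0$,

$$
f(G)=-\frac1{\beta P}\log\sum_x\exp\Big(-\beta\sum_\mu\rho_\mu(x)^2-\beta(P-\|x\|_0)_+\Big).
$$

Then $|f-K/P^2|\le3\beta^{-1}\log(1+S|F|)$.

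Let $\langle\cdot\rangle$ be the corresponding Gibbs average. As a function of one entry in row $\mu$ of $G$, the quantity $\rho_\mu$ is affine with slope at most $L/\sqrt P$. Differentiating three times with respect to this entry gives

$$
|f'''|\le C_{\beta,L}\,P^{-5/2}\,\big\langle1+|\rho_\mu|^3\big\rangle .
$$

Let $\langle\cdot\rangle_{(\mu)}$ be the Gibbs average with the term $\rho_\mu^2$ removed. The weight $e^{-\beta\rho_\mu^2}$ is decreasing in $|\rho_\mu|$, so

$$
\langle|\rho_\mu|^3\rangle\le\langle|\rho_\mu|^3\rangle_{(\mu)} .
$$

The measure on the right does not depend on row $\mu$. Suppose the entry in question equals $t$, and all other entries are independent signs or standard Gaussians. Since $|x|^2\le3L^2P$, the right-hand side has expectation at most $C_L(1+|t|^3)$.

Signs and Gaussians have the same first two moments. By Taylor's formula with integral remainder, exchanging one entry therefore changes $\mathbb Ef$ by $O(P^{-5/2})$. There are $O(P^2)$ entries. Letting $P\to\infty$ and then $\beta\to\infty$ proves (9) for binary strategies.

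*Step 3: concentration.* Let $K_{(\mu)}$ be the minimum (8) with row $\mu$ omitted, attained at $x^{(\mu)}$. Then

$$
0\le K-K_{(\mu)}\le\big((Gx^{(\mu)})^\mu\big)^2 .
$$

Since $x^{(\mu)}$ is independent of row $\mu$, the right-hand side has second moment at most $3L^4m^2$. The Efron–Stein inequality gives $\operatorname{Var}K=O(P^3)$. Together with (9), this shows that $K\le5\kappa^3P^2$ w.h.p. ∎

#### 3.2.3 Positive spanning

The vectors supplied by Lemma 3 are no longer independent. We therefore need a spectral estimate that holds for all selections at once.

**Lemma 4.** *Fix $\eta\in(0,1/2)$ and put $k=\lceil(1-\eta)P\rceil$. W.h.p. every matrix formed from $k$ columns of $G$ has at least $(1-2\eta)P$ singular values that are at least $\eta\sqrt P/4$.*

*Proof.* Fix the $k$ columns and put $\ell=\lfloor\eta P\rfloor$. Let $\Sigma$ be the sum of the $\ell$ smallest of their $k$ singular values. Since $1-\sqrt{1-\eta}>\eta/2$, we have $\Sigma\ge\ell\eta\sqrt P/2$ w.h.p.

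Write $\Sigma$ as the sum of all singular values minus the sum of the largest $k-\ell$. Both sums are convex, $\sqrt P$-Lipschitz functions of the entries. By Talagrand's inequality, both lie within $\ell\eta\sqrt P/16$ of their medians, except with probability $e^{-c_\eta P^2}$ for some $c_\eta>0$.

It follows that the medians differ by at least $3\ell\eta\sqrt P/8$. Hence $\Sigma\ge\ell\eta\sqrt P/4$ except with probability $e^{-c_\eta P^2}$. This inequality forces at least $k-\ell+1$ singular values to be at least $\eta\sqrt P/4$. A union bound over at most $2^{9P}$ sets of columns completes the proof. ∎

*Proof of Theorem 2.* Choose first $\eta$ and then $\kappa$ so small that, with $\omega=3\sqrt\kappa$,

$$
5\kappa^3\le\eta,\qquad\sqrt{2\eta}+\frac{40\sqrt\omega}\eta\le\frac{\sqrt\delta}{50}. \tag{10}
$$

Condition on a matrix $G$ that satisfies $\|G\|\le5\sqrt P$ and the conclusions of Lemmas 3 and 4. These events hold w.h.p. Select the strategies of Lemma 3 for $i\in I$, and the first strategy for every other speculator. Define

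$$
Y=\Big\{y:\ |y|=1,\ \sum_{i\in I}|a_i\cdot y|\le\omega P\Big\}.
$$

*Unit vectors outside $Y$.* For these, (7) gives

$$
2L\sum_{i\in I}(a_i\cdot y)_+\ge\sum_{i\in I}x_i|a_i\cdot y|+\sum_{i\in I}x_i\,a_i\cdot y\ge(3-\sqrt5)\,\kappa^{3/2}P . \tag{11}
$$

If $Y$ is empty we are done. Otherwise we show that $Y$ is small enough to be handled by the reserve $J$.

*The width of $Y$.* Let $Q$ be a matrix formed from $k$ of the vectors $a_i$, $i\in I$. Let $R$ be the pseudo-inverse of $Q^{\mathsf T}$ restricted to the singular values that are at least $\eta\sqrt P/4$. Then $\|R\|\le\varrho:=4/(\eta\sqrt P)$, and $\Pi=\mathrm{Id}-RQ^{\mathsf T}$ is an orthogonal projection of rank at most $2\eta P$.

Put $\xi=|J|^{-1/2}\sum_{j\in J}a_j$ and $u=R^{\mathsf T}\xi$. The vector $\xi$ is independent of $G$ and has identity covariance. For $y\in Y$,

$$
\xi\cdot y\le|\Pi\xi|+u\cdot Q^{\mathsf T}y,\qquad\|Q^{\mathsf T}y\|_1\le\omega P,\qquad|Q^{\mathsf T}y|\le5\sqrt P .
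$$

Each $u_i$ is a linear combination of independent signs with variance at most $\varrho^2$. Hence $\mathbb Eu_i^4\le3\varrho^4$, and

$$
\mathbb E\big[u_i^2\,;\,|u_i|>\varrho/\sqrt\omega\big]\le3\varrho^2\omega .
$$

In $u\cdot Q^{\mathsf T}y$, use the $\ell_1$ bound on the coordinates with $|u_i|\le\varrho/\sqrt\omega$ and the Euclidean bound on the others. With (10) we obtain

$$
\mathbb E\max_{y\in Y}\xi\cdot y\le\sqrt{2\eta P}+(1+5\sqrt3)\,\varrho\sqrt\omega\,P\le\frac{\sqrt{\delta P}}{50}. \tag{12}
$$

*Vectors in $Y$.* We argue as in Mendelson's small-ball method [16]. Let

$$
Z=\min_{y\in Y}\sum_{j\in J}(a_j\cdot y)_+ .
$$

For a unit vector $y$, the variable $a_j\cdot y$ is symmetric, with variance one and fourth moment at most $3$. Hölder's inequality gives $\mathbb E(a_j\cdot y)_+\ge1/(2\sqrt3)>1/4$. Symmetrisation and the contraction principle for the 1-Lipschitz map $t\mapsto t_+$ [13], followed by (12), give

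$$
\mathbb EZ\ge\frac{|J|}4-2\sqrt{|J|}\ \mathbb E\max_{y\in Y}\xi\cdot y\ge\frac{|J|}5
$$

for large $P$.

Let $Z_{(j)}$ be the minimum with term $j$ omitted, attained at $y^{(j)}$. Then $0\le Z-Z_{(j)}\le|a_j\cdot y^{(j)}|$, so $\operatorname{Var}Z\le|J|$ by the Efron–Stein inequality. Thus $Z\ge|J|/6$ with conditional probability $1-O(1/P)$.

Together with (11), this proves (4) with $\gamma=\min\{\delta/7,\ \kappa^{3/2}/(4L)\}$. ∎

### 3.3 Stationary states and phase diagram

It remains to show that the capitals find an efficient state without further intervention.

**Theorem 3.** *Let $\alpha<\theta_S(1-p)$. There is $\varepsilon_0>0$, independent of $N$, such that w.h.p. the following holds for all $\varepsilon\le\varepsilon_0$ and all positive initial capitals.*

*(a) If the speculators always play the selection of Theorem 2, then $\sum_{t\ge0}A(t)^2<\infty$ for every sequence of patterns. In particular, $\sigma_T^2\to0$ and $H_T\to0$ almost surely.*

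*(b) The same holds if each speculator plays the strategy with the highest score, where $U_{is}(t+1)=U_{is}(t)-a_{is}^{\mu(t)}r(t)$, provided the selected strategies start with a sufficiently large lead. The required lead may depend on $N$, $\varepsilon$, the disorder and the initial capitals.*

*Proof.* The left-hand side of (4) is the support function of the convex set $\{\sum_ix_ia_i:0\le x_i\le1\}$. This set therefore contains the ball of radius $\gamma P$ about the origin. Consequently there is $x^*$ with

$$
b+\sum_ix_i^*a_i=0,\qquad0\le x_i^*\le\frac{|b|}{\gamma P}.
$$

Both $|b|/N$ and $W_p/N$ converge in probability to positive constants. We can thus fix $\varepsilon_0\le1/2$ such that $\varepsilon_0\sum_ix_i^*\le W_p/2$ w.h.p.

As is usual for multiplicative updates [17], consider the relative entropy

$$
D(t)=\sum_i\Big[x_i^*\log\frac{x_i^*}{c_i(t)}-x_i^*+c_i(t)\Big]\ge0 .
$$

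Using (2) and the inequality $-\log(1-v)\le v+v^2$ for $|v|\le1/2$, we find

$$
D(t+1)-D(t)\le-\varepsilon rb^\mu+\varepsilon^2r^2\sum_ix_i^*-\varepsilon r(A-b^\mu)\le-\frac\varepsilon2Wr^2 .
$$

Hence $D(t)\le D(0)$, which bounds all capitals from above, and $\sum_tW(t)r(t)^2\le2D(0)/\varepsilon$. Since $W$ is bounded above and $W\ge W_p$, both $\sum_tA(t)^2$ and $\sum_tr(t)^2$ are finite. All these bounds are independent of the sequence of patterns. This proves (a).

For (b), consider the same trajectory. Let $y^\mu(t)$ be minus the sum of the returns at those times before $t$ at which pattern $\mu$ occurred. Then $U_{is}(t)-U_{is}(0)=a_{is}\cdot y(t)$. For the selected strategies, (2) gives

$$
\varepsilon\,a_i\cdot y(t)\le\log\frac{c_i(t)}{c_i(0)}+\varepsilon^2\sum_{t'<t}r(t')^2 .
$$

The right-hand side is bounded above, so (4) bounds $|y(t)|$. All changes of score are therefore bounded by a constant that depends neither on $t$ nor on the sequence of patterns. An initial lead of more than twice this constant is never lost. By induction on $t$, the score-based game then coincides with the game in (a). ∎

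Theorems 1 and 3 give

$$
\theta_S(1-p)\le\alpha^*(S)\le\zeta_S(1-p),
$$

which proves (1) and $\alpha^*(1)=(1-p)/2$. We add three comments.

(i) Inequality (3) explains the difference from the MG with fixed volumes. In that game the efficient phase has $H=0$ and positive volatility. With evolving capitals, volatility must be paid for out of gains from the producers, and these gains vanish with $H$. The cancellation of demand must then be achieved by the strategies played at a single instant, and these span at most $n$ dimensions.

(ii) It matters that all of an agent's capital backs one strategy at a time. If she kept a separate account for each strategy, we would have the one-strategy game with $Sn$ speculators, whose threshold is $S(1-p)/2$.

(iii) Theorem 2 is a statement of random geometry in its own right. For every fixed $\delta>0$, given $(1+\delta)P$ triples of random sign vectors, w.h.p. one vector can be chosen from each triple so that the chosen vectors span $\mathbb R^P$ positively. This halves Wendel's threshold $2P$, and it is asymptotically optimal because $P+1$ vectors are always needed. By Section 2.2.2, pairs do not suffice below $(1/\zeta_2-o(1))P$. Bárány's colourful Carathéodory theorem [18] produces a selection containing the origin in its convex hull when every class does so. Here w.h.p. no class does, since each triple is linearly independent.

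## 4. Discussion and concluding remarks

We have shown that the critical point found by Galla and Zhang can be improved by a factor of exactly two by giving the speculators more random strategies. No fixed number of strategies and no switching rule that is blind to the current pattern can do better. Three strategies already attain this factor, at a small but fixed invested fraction. The special role of the number three comes from (6): the largest of three Gaussian variables has a slightly greater mean than the absolute value of one.

Some questions remain open. For $S=2$ we have proved that the threshold lies strictly between those for one and three strategies, but we have not found its value. The proof of Theorem 2 gives no efficient algorithm for finding the selection. Theorem 3 requires suitably biased initial scores, so we do not know how close learning from unbiased scores comes to $\alpha^*(S)$. Theorem 1 does apply to such learning, and it places a rigorous limit on any future solution of the multi-strategy model of [4].
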